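\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Borel summability of the freezing expansion]{Borel summability of the freezing expansion for multivariate Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Bessel processes for a reduced root system with reflection group $G$ and multiplicity $k\cdot m$, where $m$ is fixed with $\min m=1$, started in $\sqrt k\cdot x$. The known limit theorems for $k\to\infty$ give the first terms of an expansion. We show that the full expansion determines the law of the process for every $k>0$.

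The transition density is an explicit factor times an amplitude in $[1,|G|]$, and we represent this amplitude by a Cauchy integral in $k$. It follows that the error after $n$ terms of its expansion in $1/k$ is at most $\pi^{-1}|G|\,(n-1)!\,(\pi k)^{-n}$, for all $k>0$, all times, and up to the walls of the Weyl chamber. For all $k>0$ the expansion is Borel summable to the exact amplitude, and it can be rearranged into a uniformly convergent factorial series. Expectations of real analytic, polynomially bounded functions of the process at finitely many times are Borel--Leroy sums of their expansions. Finally, for $x$ in the open chamber, the renormalized paths are almost surely real analytic in $k^{-1/2}$ on the whole range $1/2<k\le\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Multivariate Bessel processes are diffusions on Weyl chambers which model particle systems of Calogero-Moser-Sutherland type. For special parameters they describe the eigenvalues or singular values of Brownian matrices. We refer to \cite{CGY,R,RV} for the background.

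Let $R\subset\R^N$ be a nonempty reduced root system, not necessarily crystallographic, normalized by $\|\alpha\|^2=2$. We write $\alpha(x):=\langle\alpha,x\rangle$. Let $R_+$ be a positive subsystem, $C$ the associated open Weyl chamber, and $G$ the group generated by the reflections $s_\alpha$. Every strictly positive multiplicity function has the form $k\cdot m$ with a number $k>0$ and a $G$-invariant function $m$ on $R$ such that
$$\min_{\alpha\in R}m_\alpha=1.$$
We keep $m$ fixed and put
$$\gamma:=\sum_{\alpha\in R_+}m_\alpha,\qquad \delta(x):=\prod_{\alpha\in R_+}\alpha(x)^{m_\alpha}.$$
The Bessel process $(X_{t,k})_{t\ge0}$ lives on $\overline C$ and solves
\begin{equation}\label{SDE}
dX_{t,k}=dB_t+k\,(\nabla\ln\delta)(X_{t,k})\,dt
\end{equation}
with a Brownian motion $B$ on $\R^N$. For $A_{N-1}$ we have $m\equiv1$ and $G=S_N$, and (\ref{SDE}) is Dyson's Brownian motion with $\beta=2k$. For $D_N$ again $m\equiv1$. For $B_N$ with multiplicities $k_1,k_2>0$ in a fixed ratio, $k=\min(k_1,k_2)$. If $X_{0,k}=x$, then $X_{t,k}$ has the density
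\begin{equation}\label{density}
\frac{\delta(y)^{2k}}{(2\pi t)^{N/2}\,t^{k\gamma}\,v(k)}\;e^{-(\|x\|^2+\|y\|^2)/(2t)}\sum_{g\in G}E_k(x/t,gy)\qquad(y\in C).
\end{equation}
Here $E_k$ is the Dunkl kernel with multiplicity $km$, and
\begin{equation}\label{def-v}
v(k):=(2\pi)^{-N/2}\,|G|\int_C e^{-\|y\|^2/2}\delta(y)^{2k}\,dy.
\end{equation}

The limit $k\to\infty$ is called freezing. For fixed starting points and for $\beta$-ensembles it was studied in \cite{AKM,DE,V}. Later work concerns the limit $N\to\infty$ of the frozen objects \cite{GK}, finite free convolutions \cite{NTW}, and Bessel functions and processes with drift of type $B$ \cite{RiV}. We are interested in starting points $\sqrt k\cdot x$. For $x\in C$ and the classical root systems, Andraus and Voit \cite{AV} showed that $X_{t,k}/\sqrt k$ tends to the solution $\phi(t,x)$ of $\dot\phi=\nabla\ln\delta(\phi)$. Voit and Woerner \cite{VW} then found a Gaussian process $W$ with
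\begin{equation}\label{VW}
X_{t,k}=\sqrt k\,\phi(t,x)+W_t+O(k^{-1/2})\qquad\text{a.s.}
\end{equation}

One reason to study freezing is the hope to learn something about finite $k$, for instance about the values $k=1/2,1,2$ of random matrix theory. This raises the question whether the expansion which begins with (\ref{VW}) leads back to these values. An asymptotic series does not see terms like $e^{-k}$, and the process changes its behavior at $k=1/2$, below which it hits the walls. We show that the answer is nevertheless positive for all $k>0$ and all reduced root systems.

Let $p^k_t(x,\cdot)$ be the density of $X_{t,k}/\sqrt k$ for $X_{0,k}=\sqrt k\cdot x$ with $x\in\overline C$. We write
\begin{equation}\label{factor}
p^k_t(x,y)=\Bigl(\frac k{2\pi t}\Bigr)^{N/2}e^{-kI_t(x,y)}\,A(k;x/t,y),
\end{equation}
where $I_t$ is given by the largest eigenvalue of an explicit symmetric matrix, and where $1\le A\le|G|$. Our main result is the exact formula
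\begin{equation}\label{main}
A(k;x,y)=a_0(x,y)+\frac1{2\pi}\int_\R\frac{\rho(\kappa;x,y)}{k-i\kappa}\,d\kappa,\qquad |\rho(\kappa;x,y)|\le|G|\,e^{-\pi|\kappa|},
\end{equation}
for all $x,y\in\overline C$ and $\re k>0$. It is an analogue of Binet's formulas for the remainder in Stirling's approximation, and it has the following consequences.
\begin{enumerate}
\item[\rm{(1)}] $A$ has an expansion in powers of $1/k$ with explicit error bounds which do not depend on $x,y$. For $k\ge1/2$, truncation after $\lceil\pi k\rceil$ terms yields the density with a relative error of at most $|G|e^{-\pi k}$.
\item[\rm{(2)}] The Borel transform of the expansion is holomorphic in the strip $|\im s|<\pi$, for every $R$, $m$, $x$, $y$. The Borel sum equals $A$ for all $k>0$.
\item[\rm{(3)}] The same coefficients give a factorial series which converges to $A$ for each $k>0$, uniformly in $x,y$.
\item[\rm{(4)}] For all $k>0$, expectations of real analytic, polynomially bounded functions of $X_{t_1,k}/\sqrt k,\ldots,X_{t_n,k}/\sqrt k$ are the Borel--Leroy sums of their expansions.
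\end{enumerate}
For $x\in C$ we also show that (\ref{VW}) is the beginning of a series which converges a.s.\ for large $k$, and whose analytic continuation gives the paths for all $k>1/2$ simultaneously. We point out that the rate $\pi$ does not depend on the dimension, but the prefactor $|G|$ does. We thus obtain no estimates for $N\to\infty$ with $k$ fixed.

In rank one, (1)--(3) concern Debye-type expansions of classical Bessel functions. For these, error bounds, factorial series, and Borel summability are known from the theory of second order equations; see \cite{Ol,DLS,N}. We are not aware of such results for general root systems.

The proof of (\ref{main}) uses complex $k$. Along a ray, the Dunkl kernel solves a linear system whose coefficient is $k$ times a real symmetric matrix. De Jeu \cite{J} used this system to estimate the kernel. After removal of the largest eigenvalue, the evolution is contractive outwards for $\re k\ge0$, contractive inwards for $\re k\le0$, and unitary for imaginary $k$. This yields a bounded holomorphic function of $k$ on each half plane. On the imaginary axis the norm of their difference is constant along the ray. It can therefore be computed at infinity, by an extension of the asymptotic results of R\"osler and de Jeu \cite{RJ}, and it turns out to be given by the Poincar\'e polynomial of $G$. The passage from a small jump to an expansion is the classical Cauchy--Heine method \cite{B}. The idea that Knizhnik--Zamolodchikov equations give Schr\"odinger equations with computable transition probabilities is known in physics; see \cite{S}.

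Section 2 contains the asymptotics of the Dunkl kernel. In Section 3 we prove a vector-valued version of (\ref{main}), from which (1)--(3) are derived in Section 4. Section 5 treats the finite-dimensional distributions, and Section 6 the almost sure expansion.

\section{Dunkl kernels with complex multiplicities}

Let $\HH:=\{k\in\CC:\re k\ge0\}$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\CC^N$. We need the following facts from \cite{O,J,R}. The kernel $E_k(x,y)$ is holomorphic in $(k,x,y)$ on a neighborhood of $\HH\times\CC^N\times\CC^N$. It is symmetric in $x,y$, and
$$E_k(0,y)=1,\quad E_k(zx,y)=E_k(x,zy),\quad E_k(gx,gy)=E_k(x,y)\qquad(z\in\CC,\ g\in G).$$
It is positive for $k>0$ and real $x,y$. Its derivatives in $x$ satisfy
\begin{equation}\label{dunkl}
\partial_\xi E_k(x,y)=\langle\xi,y\rangle E_k(x,y)-k\sum_{\alpha\in R_+}m_\alpha\frac{\alpha(\xi)}{\alpha(x)}\bigl(E_k(x,y)-E_k(x,s_\alpha y)\bigr).
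\end{equation}
We also recall that $\langle x,gy\rangle\le\langle x,y\rangle$ for $x,y\in\overline C$, with strict inequality if $x,y\in C$ and $g$ is not the identity $e$.

We define the weighted length
$$\ell(g):=\sum_{\alpha\in R_+,\ g\alpha\notin R_+}m_\alpha .$$
Thus $\ell(g)\ge1$ for $g\ne e$, with equality for some simple reflection. On the set
$$\Omega:=\{x\in\CC^N:\ \re x\in\overline C,\ \alpha(x)\ne0\text{ for all }\alpha\in R\}$$
we put $\delta(x)^k:=\exp(k\sum_{\alpha\in R_+} m_\alpha\ln\alpha(x))$ with the principal branch. For real $k\ge0$ and $x$ a complex multiple of a point of $C$, part (1) of the next lemma is contained in \cite{RJ}. Its extension to all of $\Omega$ gives access to the other chambers.

\begin{lemma}\label{tube}
Let $k\in\HH$, $y\in C$, and
$$u_g(x):=\delta(x)^k\delta(y)^k e^{-\langle x,y\rangle}E_k(x,gy)\qquad(x\in\Omega,\ g\in G).$$
Then $v(k)\neq0$, and for $r\to\infty$,
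\begin{enumerate}
\item[\rm{(1)}] $u_e(rx)\to v(k)$ for all $x\in\Omega$;
\item[\rm{(2)}] $|u_g(rx)|\to|v(k)\,e^{\pm i\pi k\ell(g)}|$ for all $x\in\pm iC$ and $g\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define operators on $\CC^G$ by $(\Lambda_\xi u)_g:=\langle\xi,gy-y\rangle u_g$ and
$$(M_\xi u)_g:=k\sum_{\alpha\in R_+}m_\alpha\frac{\alpha(\xi)}{\alpha(x)}u_{s_\alpha g},\qquad
(Qu)_g:=k\sum_{\alpha\in R_+}\frac{m_\alpha}{\alpha(x)\alpha(gy)}u_{s_\alpha g}.$$
By (\ref{dunkl}), $u:=(u_g)_g$ satisfies $\partial_\xi u=(\Lambda_\xi+M_\xi)u$. Since $gy-s_\alpha gy=\alpha(gy)\alpha$, we have $\Lambda_\xi Q-Q\Lambda_\xi=M_\xi$. Hence $\tilde u:=(1+Q)u$ satisfies
$$\partial_\xi\tilde u=\Lambda_\xi\tilde u+(\partial_\xi Q+QM_\xi)u.$$
At the point $rx$, the operators $Q,M_\xi$ are $O(r^{-1})$ and $\partial_\xi Q$ is $O(r^{-2})$. Therefore
\begin{equation}\label{gauge}
\|(\partial_\xi\tilde u-\Lambda_\xi\tilde u)(rx)\|\le Dr^{-2}\|\xi\|\,\|\tilde u(rx)\|\qquad(r\ge r_0),
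\end{equation}
where $D,r_0$ can be chosen uniformly for $(k,x,y)$ in compact subsets of $\HH\times\Omega\times C$.

The diagonal matrix $\Lambda_x$ has nonpositive real part. By (\ref{gauge}) with $\xi=x$ and Gronwall's lemma, $\tilde u(rx)$ is bounded for $r\ge r_0$, uniformly on such compact sets. The entry of $\Lambda_\xi$ at $e$ vanishes, so that $(\nabla\tilde u_e)(rx)=O(r^{-2})$. Hence $\tilde u_e(rx)$, and with it $u_e(rx)$, converges uniformly on these sets.

The segment from $x\in\Omega$ to any $x'\in C$ lies in $\Omega$, so $\tilde u_e(rx)-\tilde u_e(rx')=O(r^{-1})$. The limit thus does not depend on $x$. For $x,y\in C$ the expression $u_e(rx)$ is symmetric in $x,y$, so the limit does not depend on $y$ either. We call it $v_0(k)$. It is continuous on $\HH$ and holomorphic in the interior.

To identify $v_0$, let $k>0$ and $x\in C$. For $g\ne e$ the entries of $\Lambda_x$ are then negative, and (\ref{gauge}) gives $u_g(rx)\to0$ locally uniformly in $y$. The density (\ref{density}) equals
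$$(2\pi t)^{-N/2}e^{-\|x-y\|^2/(2t)}\,\frac{\delta(y)^k}{\delta(x)^k}\cdot\frac1{v(k)}\sum_g u_g(x/t).$$
We integrate this over a small ball around $x$ and let $t\to0$. This gives $1=v_0(k)/v(k)$, and (1) follows by analytic continuation in $k$.

Now let $x=\pm ix_0$ with $x_0\in C$. Then $g^{-1}x\in\Omega$, and
$$\sum_{\alpha\in R_+}m_\alpha\ln\alpha(g^{-1}x)=\ln\delta(x_0)\pm\frac{i\pi}2\bigl(\gamma-2\ell(g)\bigr).$$
As $E_k(rx,gy)=E_k(rg^{-1}x,y)$, we obtain
$$u_g(rx)=e^{\pm i\pi k\ell(g)}\,e^{r\langle x,gy-y\rangle}\,u_e(rg^{-1}x).$$
The second factor has modulus one, and (2) follows from (1).

Finally, for such $x$ the matrix $\Lambda_x$ is skew-Hermitian. Hence (\ref{gauge}) yields $\|\tilde u(r_0x)\|\le D'\|\tilde u(rx)\|$ for all $r\ge r_0$. If $v(k)=0$, then (2) and (\ref{gauge}) would force $\tilde u(rx)=0$ for all $r\ge r_0$. The entire function $r\mapsto E_k(rx,y)$ would then vanish, which contradicts $E_k(0,y)=1$.
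\end{proof}

\section{An integral representation in the freezing regime}

We equip $\CC^G$ with the Euclidean norm and write $(\cdot,\cdot)$ for the scalar product. Let $\one$ be the vector with all entries $1$, and $\mathbf e$ the unit vector at $e\in G$. For $x,y\in\R^N$ we define the real symmetric matrix $K(x,y)$ by
\begin{equation}\label{def-K}
(K(x,y)u)_g:=\langle x,gy\rangle u_g+\sum_{\alpha\in R_+}m_\alpha(u_{s_\alpha g}-u_g).
\end{equation}
By the Perron--Frobenius theorem, its largest eigenvalue $\lambda(x,y)$ is simple and has a unit eigenvector $\chi(x,y)$ with positive entries. Both are real analytic in $(x,y)$, and $\lambda(0,y)=0$, $\chi(0,y)=\one/\sqrt{|G|}$. Hence
\begin{equation}\label{def-F}
F(x,y):=\int_0^1\lambda(rx,y)\,\frac{dr}r
\end{equation}
is real analytic as well. The sum in (\ref{def-K}) is a negative semidefinite operator, and so
\begin{equation}\label{F-bound}
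F(x,y)\le\langle x,y\rangle\qquad(x,y\in\overline C).
\end{equation}
We further put
$$h:=\max_{y\in C}\Bigl(2\ln\delta(y)-\frac{\|y\|^2}2\Bigr),\qquad c(k):=v(k)\,k^{-k\gamma}e^{-kh}\quad(k\in\HH),$$
with $c(0)=1$, and
$$P(\kappa):=\sum_{g\in G}e^{-2\pi|\kappa|\ell(g)}\qquad(\kappa\in\R).$$
The function $c$ is continuous on $\HH$, holomorphic in the interior, and free of zeros by Lemma \ref{tube}. The object of this section is the vector
\begin{equation}\label{def-Psi}
\Psi(k;x,y):=\frac{e^{-kF(x,y)}}{c(k)}\,\bigl(E_k(kx,gy)\bigr)_{g\in G}\qquad(k\in\HH).
\end{equation}

For fixed $x,y$ we abbreviate $\chi(r):=\chi(rx,y)$ and
$$\varphi_k(r):=c(k)\,\Psi(k;rx,y),\qquad H(r):=\frac1r\bigl(K(rx,y)-\lambda(rx,y)\bigr).$$
For $r>0$, $H(r)$ is negative semidefinite, and its kernel is spanned by $\chi(r)$. Equation (\ref{dunkl}) in the radial direction shows that
\begin{equation}\label{ray}
\varphi_k'(r)=kH(r)\varphi_k(r),\qquad\varphi_k(0)=\one.
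\end{equation}
Every solution $\varphi$ of this differential equation satisfies
\begin{equation}\label{energy}
\frac d{dr}\|\varphi\|^2=2\re k\cdot(H\varphi,\varphi).
\end{equation}

\begin{lemma}\label{right}
Let $x,y\in C$.
\begin{enumerate}
\item[\rm{(1)}] For real $k\to\infty$, $\varphi_k(r)\to\sqrt{|G|}\,\chi(r)$ uniformly in $r\ge0$, and $c(k)\to\sqrt{|G|}$.
\item[\rm{(2)}] For $k\in\HH$ and $r\to\infty$, $\varphi_k(r)_e\to c(k)$. For $k=i\kappa$ with $\kappa\in\R$, moreover $|\varphi_k(r)_g|\to|c(k)|\,e^{-\pi|\kappa|\ell(g)}$ for all $g$.
\item[\rm{(3)}] $1\le|c(k)|\le\sqrt{|G|}$ for all $k\in\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $K(rx,y)/r$ is affine in $1/r$. At $1/r=0$ it is diagonal with the simple largest eigenvalue $\langle x,y\rangle$. Analytic perturbation theory gives, for $r\to\infty$,
\begin{equation}\label{infty}
\lambda(rx,y)=r\langle x,y\rangle-\gamma+O(r^{-1}),\qquad\chi(r)\to\mathbf e,\qquad\int_0^\infty\|\chi'(r)\|\,dr<\infty.
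\end{equation}
In particular the limit
$$h_0:=\lim_{r\to\infty}\bigl(F(rx,y)-r\langle x,y\rangle+\ln\delta(rx)+\ln\delta(y)\bigr)$$
exists. For $k\in\HH\setminus\{0\}$ we have $kx\in\Omega$ and, in the notation of Lemma \ref{tube},
\begin{equation}\label{phi-u}
\varphi_k(r)_g=k^{-k\gamma}e^{-k(h_0+o(1))}\,u_g(rkx)\qquad(r\to\infty).
\end{equation}

Let $k>0$, and decompose $\varphi_k=a\chi+\eta$ with $\eta\perp\chi$. Let $q(r)>0$ be the spectral gap of $H(r)$. By (\ref{energy}),
$$a^2+\|\eta\|^2\le|G|,\qquad 2k\int_0^\infty q(r)\|\eta(r)\|^2\,dr\le|G|.$$
Thus $\eta$ is bounded and tends to $0$ in $L^2_{\rm loc}(]0,\infty[)$ for $k\to\infty$. By (\ref{infty}), $\int_0^\infty\|\chi'\|\,\|\eta\|\,dr\to0$. As $a'=(\chi',\eta)$ and $a(0)=\sqrt{|G|}$, we get $a\to\sqrt{|G|}$ uniformly, and then $\eta\to0$ uniformly. This is the first claim in (1).

Letting $r\to\infty$ in this claim, we see from (\ref{phi-u}) and Lemma \ref{tube} that
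$$v(k)k^{-k\gamma}e^{-kh_0}\to\sqrt{|G|}\qquad(k\to\infty).$$
On the other hand,
$$v(k)k^{-k\gamma}=\Bigl(\frac k{2\pi}\Bigr)^{N/2}|G|\int_Ce^{k(2\ln\delta(y)-\|y\|^2/2)}\,dy,$$
and the $k$-th root of this expression tends to $e^h$. Hence $h_0=h$, and (1) is proved. Part (2) now follows from (\ref{phi-u}) and Lemma \ref{tube}, where the sign $\pm$ is that of $\kappa$. The case $k=0$ is trivial.

By (2) and (\ref{energy}), $|c|\le\sqrt{|G|}$ on $\HH$ and $|c(i\kappa)|^2P(\kappa)=|G|$. Thus $\ln(\sqrt{|G|}/|c|)$ is nonnegative, harmonic, and continuous up to the imaginary axis, with boundary values $\frac12\ln P$. By the Herglotz representation, it is the Poisson integral of these values plus a multiple of $\re k$. This multiple vanishes by (1). As $P\le|G|$, (3) follows.
\end{proof}

\begin{theorem}\label{thm-main}
For all $x,y\in\overline C$ there is a measurable function $\Delta=\Delta(\cdot\,;x,y):\R\to\CC^G$ with
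\begin{equation}\label{jump}
\|\Delta(\kappa)\|^2\le P(\kappa)-1=\sum_{g\ne e}e^{-2\pi|\kappa|\ell(g)}
\end{equation}
such that, for $\re k>0$,
\begin{equation}\label{cauchy}
\Psi(k;x,y)=\chi(x,y)+\frac1{2\pi}\int_\R\frac{\Delta(\kappa)}{k-i\kappa}\,d\kappa .
\end{equation}
For $x,y\in C$ equality holds in (\ref{jump}). Moreover, $1\le\|\Psi(k;x,y)\|\le\sqrt{|G|}$ for $k>0$ and $x,y\in\overline C$.
\end{theorem}

\begin{proof}
Let first $x,y\in C$, and put $\Psi^+(k):=\Psi(k;x,y)=\varphi_k(1)/c(k)$. By (\ref{energy}) and Lemma \ref{right}, $|c(k)|\le\|\varphi_k(1)\|\le\sqrt{|G|}$ and hence $1\le\|\Psi^+\|\le\sqrt{|G|}$ on $\HH$. Moreover, $\Psi^+(k)\to\chi(x,y)$ for real $k\to\infty$.

We next construct a counterpart on the left half plane. Let $U_k(r,s)$, $r,s>0$, be the propagator of the differential equation in (\ref{ray}) from $s$ to $r$. It is entire in $k$. By (\ref{energy}), it is a contraction if $\re k\le0$ and $r\le s$. Since $H\chi=0$,
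$$\partial_s\bigl(U_k(r,s)\chi(s)\bigr)=U_k(r,s)\chi'(s).$$
By (\ref{infty}), the limit
$$\varphi^-_k(r):=\lim_{s\to\infty}U_k(r,s)\chi(s)=\chi(r)+\int_r^\infty U_k(r,s)\chi'(s)\,ds$$
therefore exists uniformly for $\re k\le0$. It solves the differential equation, has norm at most $1$, and tends to $\mathbf e$ for $r\to\infty$. Hence $\Psi^-(k):=\varphi^-_k(1)$ is bounded and continuous for $\re k\le0$, and holomorphic for $\re k<0$. We put
$$\Delta(\kappa):=\Psi^+(i\kappa)-\Psi^-(i\kappa).$$

For $k=i\kappa$, the function $\varphi_k(r)/c(k)-\varphi_k^-(r)$ solves the differential equation. By (\ref{energy}) its norm does not depend on $r$. For $r=1$ it equals $\Delta(\kappa)$. For $r\to\infty$, Lemma \ref{right}(2) shows that its entry at $e$ tends to $0$, and that the modulus of its entry at $g\ne e$ tends to $e^{-\pi|\kappa|\ell(g)}$. This proves (\ref{jump}) with equality.

Let $\re k>0$. As $\Psi^\pm$ are bounded, Cauchy's formula and Cauchy's theorem on large half discs give
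$$(\Psi^+)'(k)=-\frac1{2\pi}\int_\R\frac{\Psi^+(i\kappa)}{(k-i\kappa)^2}\,d\kappa,\qquad
0=\int_\R\frac{\Psi^-(i\kappa)}{(k-i\kappa)^2}\,d\kappa.$$
Thus both sides of (\ref{cauchy}) have the same derivative in $k$. They also have the same limit for $k\to+\infty$, and so they are equal.

Finally, let $x,y\in\overline C$ be limits of $x_n,y_n\in C$. The functions satisfying (\ref{jump}) form a bounded, closed, convex subset of $L^2(\R,\CC^G)$. A subsequence of $\Delta(\cdot\,;x_n,y_n)$ therefore converges weakly to an element $\Delta$ of this set. As $\Psi$ and $\chi$ are continuous in $(x,y)$, both (\ref{cauchy}) and the bounds for $\|\Psi\|$ pass to the limit.
\end{proof}

\begin{remark}\label{binet}
The proof of Lemma \ref{right}(3) shows that
$$\ln\frac{\sqrt{|G|}}{c(k)}=\frac1\pi\int_0^\infty\frac{k\ln P(\kappa)}{k^2+\kappa^2}\,d\kappa\qquad(k>0).$$
For $m\equiv1$ we have $P=\prod_j(1-q^{d_j})/(1-q)$, where $q=e^{-2\pi|\kappa|}$ and the $d_j$ are the degrees of $G$. By Binet's formula, this agrees with the Macdonald--Mehta identity $v(k)=\prod_j\Gamma(1+d_jk)/\Gamma(1+k)$ of \cite{O,E}, which was not used above.
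\end{remark}

\section{The transition densities}

For $t>0$, $x\in\overline C$, and $y\in C$ we define
\begin{equation}\label{def-I}
I_t(x,y):=\frac{\|x\|^2+\|y\|^2}{2t}-F(x/t,y)-2\ln\delta(y)+\gamma\ln t+h.
\end{equation}
If we replace $x,y$ by $\sqrt k\,x,\sqrt k\,y$ in (\ref{density}) and use (\ref{def-Psi}), we obtain the factorization (\ref{factor}) with
$$A(k;x,y):=\sum_{g\in G}\Psi(k;x,y)_g.$$
For $k>0$ the entries of $\Psi$ are positive, and Theorem \ref{thm-main} gives $1\le A\le|G|$. Every error bound for $A$ is therefore also a bound for the relative error of the density. We put $\chi_0:=\chi$ and
$$\chi_j(x,y):=\frac1{2\pi}\int_\R(i\kappa)^{j-1}\Delta(\kappa;x,y)\,d\kappa\quad(j\ge1),\qquad a_j:=\sum_{g\in G}(\chi_j)_g\quad(j\ge0).$$
We write $(z)_n:=z(z+1)\cdots(z+n-1)=\sum_{j}\genfrac[]{0pt}{1}{n}{j}z^j$.

\begin{theorem}\label{thm-density}
Let $x,y\in\overline C$, $k>0$, and $n\ge1$.
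\begin{enumerate}
\item[\rm{(1)}] We have
\begin{equation}\label{error}
\Bigl|A(k;x,y)-\sum_{j=0}^{n-1}\frac{a_j(x,y)}{k^j}\Bigr|\le\frac{|G|}\pi\cdot\frac{(n-1)!}{(\pi k)^n}.
\end{equation}
For $k\ge1/2$ and $n=\lceil\pi k\rceil$, the right-hand side is at most $|G|e^{-\pi k}$.
\item[\rm{(2)}] The series $\widehat A(s;x,y):=\sum_{j\ge0}a_{j+1}(x,y)s^j/j!$ converges for $|s|<\pi$. It extends holomorphically to $|\im s|<\pi$ with $|\widehat A|\le|G|/(\pi(\pi-|\im s|))$, and
\begin{equation}\label{borel}
A(k;x,y)=a_0(x,y)+\int_0^\infty e^{-ks}\widehat A(s;x,y)\,ds.
\end{equation}
\item[\rm{(3)}] With $b_l:=\sum_{j=0}^l\genfrac[]{0pt}{1}{l}{j}a_{j+1}$ we have
$$\Bigl|A(k;x,y)-a_0(x,y)-\sum_{l=0}^{n-1}\frac{b_l(x,y)}{(k)_{l+1}}\Bigr|\le\frac{2|G|}{\pi^2}\cdot\frac{(n-1)!}{(k)_n}.$$
For fixed $k>0$ and $n\to\infty$, the right-hand side is $O(n^{-k})$.
\end{enumerate}
The same statements hold in the Euclidean norm for $\Psi$, the $\chi_j$, and the corresponding Borel transform $\widehat\Psi$, with $\sqrt{|G|}$ instead of $|G|$.
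\end{theorem}

\begin{proof}
By (\ref{jump}), $\|\Delta(\kappa)\|\le\sqrt{|G|}e^{-\pi|\kappa|}$. Hence (\ref{main}) holds with $\rho:=\sum_g\Delta_g$. We only treat $A$, as the argument for $\Psi$ is identical.

For (1) we insert
$$\frac1{k-i\kappa}=\sum_{j=1}^{n-1}\frac{(i\kappa)^{j-1}}{k^j}+\frac{(i\kappa)^{n-1}}{k^{n-1}(k-i\kappa)}$$
into (\ref{main}) and use $|k-i\kappa|\ge k$. This gives (\ref{error}). For $z:=\pi k$ and $n=\lceil z\rceil$, the log-convexity of $\Gamma$ and Stirling's formula yield
$$\Gamma(n)z^{-n}\le\Gamma(z)z^{-z}\le\sqrt{2/k}\;e^{-z+1/(12z)},$$
which is at most $\pi e^{-z}$ for $k\ge1/2$.

For (2), the function $\frac1{2\pi}\int e^{i\kappa s}\rho(\kappa)\,d\kappa$ is holomorphic for $|\im s|<\pi$. It has the Taylor series $\widehat A$ and satisfies the stated bound. Equation (\ref{borel}) follows from $(k-i\kappa)^{-1}=\int_0^\infty e^{-(k-i\kappa)s}ds$ and Fubini's theorem.

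For (3) we use the identity
$$\frac1{k-z}=\sum_{l=0}^{n-1}\frac{(z)_l}{(k)_{l+1}}+\frac{(z)_n}{(k)_n(k-z)},$$
which follows by induction, with $z=i\kappa$. Here $|k-i\kappa|\ge|\kappa|$ and
$$\frac{|(i\kappa)_n|}{|\kappa|\,(n-1)!}=\prod_{j=1}^{n-1}\Bigl(1+\frac{\kappa^2}{j^2}\Bigr)^{1/2}\le\Bigl(\frac{\sinh\pi\kappa}{\pi\kappa}\Bigr)^{1/2}\le e^{\pi|\kappa|/2}.$$
The claim follows from $\int_\R e^{-\pi|\kappa|/2}d\kappa=4/\pi$ and $(n-1)!/(k)_n\sim\Gamma(k)n^{-k}$.
\end{proof}

As the expansion of $\Psi$ is uniform in $(x,y)$, induction on $j$ shows that the $\chi_j$ are real-valued and continuous on $\overline C\times\overline C$.

\begin{remark}
\begin{enumerate}
\item[\rm{(1)}] The coefficients can be computed from the matrix $K$ without any knowledge of $E_k$. Inserting the expansion into the integrated form of (\ref{ray}), we obtain $\chi_j'=H\chi_{j+1}$ along each ray. This determines the component of $\chi_{j+1}$ orthogonal to $\chi$. The remaining component follows from $(\chi,\chi_{j+1})'=(\chi',\chi_{j+1})$ by one integration. Its value at $r=0$ is given by $\Psi(k;0,y)=\one/c(k)$ and Remark \ref{binet}.

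\item[\rm{(2)}] A summation method is really needed: for $x,y\in C$ the series $\sum_j\chi_jk^{-j}$ diverges for every $k$. Otherwise $\widehat\Psi$ would be entire of exponential type. By the Paley--Wiener theorem $\Delta$ would then have compact support, which contradicts the equality in (\ref{jump}). Moreover, for $x,y\in C$ Plancherel's theorem gives
$$\int_\R\|\widehat\Psi(s+i\tau;x,y)\|^2\,ds=\frac1{2\pi}\int_\R e^{-2\tau\kappa}(P(\kappa)-1)\,d\kappa,$$
which tends to $\infty$ for $|\tau|\uparrow\pi$. In this sense the strip is optimal for $\widehat\Psi$, for every root system.

\item[\rm{(3)}] The Bessel function $J_k(x,y)=|G|^{-1}\sum_gE_k(x,gy)$ satisfies
$$J_k(kx,y)=|G|^{-1}c(k)e^{kF(x,y)}A(k;x,y).$$
For $A_{N-1}$ and $k=1/2,1$, it is the Harish-Chandra--Itzykson--Zuber integral over the orthogonal and the unitary group respectively. Theorem \ref{thm-density}(3) represents both integrals by convergent series with the same coefficients, with a relative error which is uniform over all real spectra.

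\item[\rm{(4)}] For $N=1$ and $xy=\tan\theta$, we have $\lambda=1/\cos\theta-1$, and the recursion in (1) yields
$$\chi_1=\frac{\cos^3\theta}{24}\,\chi-\frac{\sin\theta\cos^2\theta}4\,\chi^\perp$$
with the unit vector $\chi^\perp:=2\,d\chi/d\theta$. For $\sin^2\theta=1/3$ this gives $\|\chi_1\|=0.098\ldots$, while (\ref{jump}) gives the bound $\|\chi_1\|\le\pi^{-2}=0.101\ldots$.
\end{enumerate}
\end{remark}

\section{The finite-dimensional distributions}

In order to integrate the densities, we need that the Borel transform is analytic in the space variables, and that the exponent has only one critical point. For $u\in\CC^G$ we put $(\sigma_\alpha u)_g:=u_{gs_\alpha}$.

\begin{lemma}\label{analytic}
\begin{enumerate}
\item[\rm{(1)}] Let $Z=C\times C$, or $Z=\{x\}\times C$ with some $x\in\overline C$. Then $\widehat A$ is real analytic on $\R\times Z$.
\item[\rm{(2)}] For $t>0$, $x\in\overline C$, $y\in C$, and $\chi=\chi(x/t,y)$, the second derivatives of $I_t$ in $y$ are
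\begin{equation}\label{hess}
\partial_\xi^2I_t(x,y)=\frac{\|\xi\|^2}t+\sum_{\alpha\in R_+}m_\alpha\bigl(1+(\chi,\sigma_\alpha\chi)\bigr)\frac{\alpha(\xi)^2}{\alpha(y)^2}.
\end{equation}
\item[\rm{(3)}] $I_t(x,\cdot)$ has exactly one critical point $\phi(t,x)\in C$. It vanishes there, and $I_t(x,y)\ge\|y-\phi(t,x)\|^2/(2t)$ for all $y\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{dunkl}) and the symmetries of $E_k$, we have $\partial_\xi\Psi=kH_\xi\Psi$ for all directions $\xi$ in $Z$. The matrices $H_\xi$ are linear in $\xi$, real analytic on $Z$, and independent of $k$. For derivatives in $y$ they are the symmetric matrices
\begin{equation}\label{Hxi}
H_\xi=\operatorname{diag}(\langle x,g\xi\rangle)_g-\sum_{\alpha\in R_+}m_\alpha\frac{\alpha(\xi)}{\alpha(y)}(1-\sigma_\alpha)-\partial_\xi F.
\end{equation}
Let $z_0,z\in Z$, $z_\tau:=z_0+\tau(z-z_0)$, and $L_\tau:=H_{z-z_0}(z_\tau)$. We insert the uniform expansion of $\Psi$ into
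$$\Psi(k;z_\tau)=\Psi(k;z_0)+k\int_0^\tau L_{\tau'}\Psi(k;z_{\tau'})\,d\tau'$$
and compare powers of $k$. This gives
\begin{equation}\label{rec}
H_\xi\chi=0,\qquad\chi_j(z_\tau)=\chi_j(z_0)+\int_0^\tau L_{\tau'}\chi_{j+1}(z_{\tau'})\,d\tau'\quad(j\ge0).
\end{equation}

For $z$ in a small complex ball around $z_0$, the $L_\tau$ ($0\le\tau\le1$) are holomorphic in $z$ with $\|L_\tau\|\le1$. The iterated integrals $T_0:=1$ and
$$T_l(z):=\int_{1>\tau_1>\ldots>\tau_l>0}L_{\tau_1}\cdots L_{\tau_l}\,d\tau_1\ldots d\tau_l$$
are then holomorphic with $\|T_l\|\le1/l!$. For real $z$ in this ball we iterate (\ref{rec}). As $\|\chi_{j+1}\|\le\sqrt{|G|}\,j!/\pi^{j+2}$ on $Z$, the remainder tends to $0$, and
$$\chi_{j+1}(z)=\sum_{l\ge0}T_l(z)\chi_{j+1+l}(z_0)=\frac1{2\pi}\int_\R(i\kappa)^j\,T(\kappa,z)\Delta(\kappa;z_0)\,d\kappa,$$
where $T(\kappa,z):=\sum_l(i\kappa)^lT_l(z)$ has norm at most $e^{|\kappa|}$. Therefore
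$$\widehat\Psi(s;z)=\frac1{2\pi}\int_\R e^{i\kappa s}\,T(\kappa,z)\Delta(\kappa;z_0)\,d\kappa\qquad(|\im s|<\pi-1),$$
because both sides are holomorphic in $s$ with the same Taylor series at $0$. The right-hand side is holomorphic in $(s,z)$. This proves (1).

Differentiating $H_\xi\chi=0$ in $y$ gives $(\chi,(\partial_\xi H_\xi)\chi)=0$. By (\ref{Hxi}) this means
$$\partial_\xi^2F=\sum_{\alpha\in R_+}m_\alpha\bigl(1-(\chi,\sigma_\alpha\chi)\bigr)\frac{\alpha(\xi)^2}{\alpha(y)^2},$$
and (2) follows from (\ref{def-I}).

By (\ref{F-bound}),
\begin{equation}\label{proper}
I_t(x,y)\ge\frac{\|x-y\|^2}{2t}-2\ln\delta(y)+\gamma\ln t+h.
\end{equation}
Hence $I_t(x,\cdot)$ has compact sublevel sets in $C$. As $\chi$ is positive, (\ref{hess}) is at least $\|\xi\|^2/t$. It remains to show that the minimum of $I_t(x,\cdot)$ is $0$. This follows for $k\to\infty$ from (\ref{factor}), $1\le A\le|G|$, and $\int_Cp_t^k(x,y)\,dy=1$.
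\end{proof}

By part (3), $p_t^k(x,\cdot)$ is at most $|G|$ times the normal density with mean $\phi(t,x)$ and covariance $t/k$ times the identity. Hence $X_{t,k}/\sqrt k\to\phi(t,x)$ in all $L^p$, and our notation agrees with that of \cite{AV,VW}. By (\ref{factor}) and Theorem \ref{thm-density}, $X_{t,k}-\sqrt k\,\phi(t,x)$ is asymptotically normal, and its inverse covariance is the form (\ref{hess}) at $y=\phi(t,x)$. We now sum all corrections to this normal approximation.

\begin{theorem}\label{thm-fdd}
Let $x\in\overline C$, $X_{0,k}=\sqrt k\cdot x$, $0<t_1<\ldots<t_n$, and $d:=nN$. Let $f:C^n\to\R$ be real analytic and bounded in modulus by a polynomial. Then
$$\mu(k):=\EE f\bigl(X_{t_1,k}/\sqrt k,\ldots,X_{t_n,k}/\sqrt k\bigr)$$
has an asymptotic expansion $\sum_{j\ge0}\mu_jk^{-j}$ for $k\to\infty$. The series
$$\widehat\mu(s):=\sum_{j\ge0}\frac{\mu_j\,s^j}{\Gamma(j+1+d/2)}$$
converges near $0$ and extends analytically along $[0,\infty[$. For every $k>0$,
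\begin{equation}\label{leroy}
\mu(k)=k^{1+d/2}\int_0^\infty e^{-ks}s^{d/2}\,\widehat\mu(s)\,ds,
\end{equation}
where the integral converges absolutely.
\end{theorem}

\begin{proof}
Put $t_0:=0$, $\tau_j:=t_j-t_{j-1}$, $y_0:=x$, and
$$S(y):=\sum_{j=1}^nI_{\tau_j}(y_{j-1},y_j)\qquad(y=(y_1,\ldots,y_n)\in C^n).$$
This function is real analytic, and all summands are nonnegative. By (\ref{proper}) and induction on $j$, its sublevel sets are compact in $C^n$.

Let $y$ be a critical point of $S$. The derivative in $y_n$ shows that $y_n=\phi(\tau_n,y_{n-1})$. The last summand then attains its global minimum $0$, so that its derivative in $y_{n-1}$ vanishes too if $n\geq2$. Continuing in this way, we see that $S$ has exactly one critical point $y^*$, given by $y_j^*=\phi(\tau_j,y^*_{j-1})$, and that $S(y^*)=0$. The maps $\phi(\tau,\cdot)$ are smooth on $C$ by the implicit function theorem. Hence
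$$S(y)\ge\sum_{j=1}^n\frac{\|y_j-\phi(\tau_j,y_{j-1})\|^2}{2\tau_j}\ge D\|y-y^*\|^2$$
near $y^*$ with some $D>0$, and $y^*$ is nondegenerate.

By (\ref{borel}) and the convolution theorem,
$$\prod_{j=1}^nA(k;y_{j-1}/\tau_j,y_j)=k\int_0^\infty e^{-ks}b(s,y)\,ds,$$
where $b$ is obtained from the functions $a_0$ and $\widehat A$ by finitely many sums, products, and convolutions over $[0,s]$. By Lemma \ref{analytic}(1), $b$ is real analytic on $\R\times C^n$. By Theorem \ref{thm-density}(2), $b=O((1+|s|)^n)$ uniformly in $y$. Moreover, $\int|f|e^{-kS}dy<\infty$ for all $k>0$, because $A\ge1$ and $X_{t,k}$ has all moments. The Markov property, (\ref{factor}), and Fubini's theorem now yield
\begin{equation}\label{laplace}
\mu(k)=k^{1+d/2}\int_0^\infty e^{-ks}V(s)\,ds,\qquad V(s):=\int_{\{S\le s\}}\Phi(s,y)\,dy,
\end{equation}
with absolute convergence, where
$$\Phi(s,y):=f(y)\,b(s-S(y),y)\prod_{j=1}^n(2\pi\tau_j)^{-N/2}$$
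is real analytic and independent of $k$.

We claim that $s^{-d/2}V(s)$ is real analytic on $[0,\infty[$. Let first $s_0>0$. For small $|\sigma|$, the flow $\theta_\sigma$ of the analytic vector field $\nabla S/\|\nabla S\|^2$ maps the compact hypersurface $\{S=s_0\}$ onto $\{S=s_0+\sigma\}$. For $s$ near $s_0$ we thus have
$$V(s)=\int_{\{S\le s_0\}}\Phi(s,y)\,dy+\int_0^{s-s_0}\!\!\int_{\{S=s_0\}}\Phi(s,\theta_\sigma y)\,\omega(\sigma,y)\,dy\,d\sigma$$
with an analytic Jacobian $\omega$. Both terms are analytic in $s$.

Near $y^*$, the analytic Morse lemma provides coordinates $\eta$ with $S=\|\eta\|^2$. For small $s\geq0$ we obtain
$$V(s)=s^{d/2}\int_{\|\eta\|\le1}\widetilde\Phi(s,\sqrt s\,\eta)\,d\eta$$
with $\widetilde\Phi$ analytic near $(0,0)$. Odd monomials in $\eta$ integrate to zero, so the integral is a convergent power series in $s$. This proves the claim.

Watson's lemma, applied to (\ref{laplace}), shows that $\mu$ has an asymptotic expansion and that $\widehat\mu$ is the Taylor series of $s^{-d/2}V(s)$. Thus (\ref{laplace}) is (\ref{leroy}).
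\end{proof}

\begin{remark}
If an Ornstein-Uhlenbeck drift $-\vartheta X_{t,k}\,dt$ with $\vartheta\ne0$ is added in (\ref{SDE}), the resulting process has the law of $(e^{-\vartheta t}X_{(e^{2\vartheta t}-1)/(2\vartheta),k})_{t\ge0}$; see \cite{RV,VW}. This transformation does not involve $k$. Theorems \ref{thm-density} and \ref{thm-fdd} therefore carry over to these processes.
\end{remark}

\section{Almost sure expansions}

We finally return to the setting of \cite{VW}, where all processes are driven by one Brownian motion. For $x\in C$ and $\epsilon:=k^{-1/2}$, the process $Y_t^\epsilon:=X_{t,k}/\sqrt k$ solves
\begin{equation}\label{Y}
Y^\epsilon_t=x+\epsilon B_t+\int_0^t(\nabla\ln\delta)(Y_s^\epsilon)\,ds.
\end{equation}
For each fixed $k\ge1/2$ it a.s.\ stays in $C$; see \cite{CGY}. For an analytic continuation in $k$ we need more, namely that there are no random exceptional values of $k$ for which a wall is hit. We put $\|B\|_T:=\max_{t\le T}\|B_t\|$.

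\begin{theorem}\label{thm-path}
Let $x\in C$. Almost surely, (\ref{Y}) has a unique solution $Y^\epsilon:[0,\infty[\to C$ for all $\epsilon\in[0,\sqrt2[$ simultaneously, and for each $T>0$ the map $\epsilon\mapsto Y^\epsilon|_{[0,T]}$ is real analytic on $[0,\sqrt2[$ in the supremum norm. There is a deterministic $r_0=r_0(x,T)>0$ such that
\begin{equation}\label{series}
X_{t,k}=\sqrt k\,\phi(t,x)+W_t+\sum_{j\ge2}k^{(1-j)/2}\,W_t^{(j)}
\end{equation}
with uniform convergence on $[0,T]$ whenever $k>1/2$ and $\sqrt k>\|B\|_T/r_0$. Here $W$ and the $W^{(j)}$ do not depend on $k$, and
$$dW_t=dB_t+(\operatorname{Hess}\ln\delta)(\phi(t,x))W_t\,dt,\qquad W_0=0.$$
\end{theorem}

\begin{proof}
For each continuous path $B$, the function $Y^\epsilon-\epsilon B$ solves the ODE $\dot z=(\nabla\ln\delta)(z+\epsilon B_t)$, whose right-hand side is rational in $(z,\epsilon)$. If the solution for some real $\epsilon$ stays in $C$ on $[0,T]$, then it therefore extends holomorphically to a complex neighborhood of this $\epsilon$.

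This applies to $\epsilon=0$, because $\delta(Y^0_t)$ is nondecreasing and $\|Y_t^0\|^2=\|x\|^2+2\gamma t$. By Gronwall's lemma there are deterministic constants $r_0,D$ such that the extension exists for $|\epsilon|\,\|B\|_T\le r_0$ and satisfies
\begin{equation}\label{gron}
\max_{t\le T}\|Y_t^\epsilon-Y^0_t\|\le D|\epsilon|\,\|B\|_T.
\end{equation}
In particular $Y^0_t=\phi(t,x)$. The Taylor series at $\epsilon=0$ is (\ref{series}), and the equation for $W$ follows by differentiation. It remains to show that for fixed $\epsilon_0,T>0$, a.s.\ no solution with $\epsilon\in[\epsilon_0,\sqrt2[$ reaches $\partial C$ before time $T$.

For $y,y'\in C$ we have
$$\langle y-y',\nabla\ln\delta(y)-\nabla\ln\delta(y')\rangle\le0,\qquad\langle y-y',\nabla\ln\delta(y)\rangle\le\gamma.$$
We apply It\^o's formula to $\|Y_t^\epsilon-Y_t^{\epsilon'}\|^{2p}$ and $\|Y_t^\epsilon-Y_s^\epsilon\|^{2p}$. Induction on $p\in\mathbb N$ gives
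$$\EE\|Y_t^\epsilon-Y_s^{\epsilon'}\|^{2p}\le D_p\bigl(|t-s|^p+|\epsilon-\epsilon'|^{2p}\bigr)$$
for $s,t\in[0,T]$ and $\epsilon,\epsilon'\in[\epsilon_0,\sqrt2]$. By Kolmogorov's criterion there is a version with values in $\overline C$ such that
\begin{equation}\label{holder}
\|Y_t^\epsilon-Y_s^{\epsilon'}\|\le D(\omega)\bigl(|t-s|^{1/2}+|\epsilon-\epsilon'|\bigr)^{3/4}.
\end{equation}
Approximation by rational $\epsilon$ shows that, a.s.\ for all $\epsilon$, this version solves (\ref{Y}) up to its first hitting time of $\partial C$.

Let $\alpha\ne\alpha'$ be positive roots which are not orthogonal, and put $\varrho:=\alpha+\alpha'$. Their span contains a third positive root, and all exponents in $\delta^{2k}$ are at least $1$. By (\ref{factor}) and (\ref{proper}), for $t_0>0$ there are thus constants $D,D'>0$ with
$$p_t^k(x,y)\le D\,\varrho(y)^3e^{-D'\|y\|^2}\qquad(y\in C,\ t\in[t_0,T],\ \epsilon\in[\epsilon_0,\sqrt2]).$$
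On $\overline C$ the form $\varrho$ is comparable to the distance from a subspace of codimension $2$. Hence $\EE\varrho(Y_t^\epsilon)^{-4}$ is bounded for these $(t,\epsilon)$, and $\varrho(Y_t^\epsilon)^{-4}$ is a.s.\ integrable in $(t,\epsilon)$. A zero at $(s,\epsilon')$ would imply by (\ref{holder}) that $\varrho(Y_t^\epsilon)^{-4}$ dominates a multiple of $(|t-s|^{1/2}+|\epsilon-\epsilon'|)^{-3}$, which is not integrable. As $t_0$ is arbitrary, we conclude that a.s., for all $(t,\epsilon)$, the positive roots which vanish at $Y_t^\epsilon$ are pairwise orthogonal.

Assume now that $Y^\epsilon$ with $\epsilon<\sqrt2$ first hits $\partial C$ at a time $\zeta\le T$, and let $\alpha\in R_+$ with $\alpha(Y^\epsilon_\zeta)=0$. Put $Z_t:=\alpha(Y_t^\epsilon)/(\sqrt2\,\epsilon)$ and $B^\alpha:=\alpha(B)/\sqrt2$. The other vanishing roots do not contribute to the drift of $Z$, and so
$$dZ_t=dB^\alpha_t+\Bigl(\frac{km_\alpha}{Z_t}+O(1)\Bigr)dt\qquad(t\uparrow\zeta).$$
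As $km_\alpha>1/2$ and $Z_t\to0$, the drift is at least $1/(2Z_t)$ on $[t_1,\zeta[$ for some rational $t_1$. Let $Z'$ solve $dZ'_t=dB_t^\alpha+dt/(2Z'_t)$ with a rational initial value $Z'_{t_1}\in\,]0,Z_{t_1}[$. Then
$$\frac d{dt}(Z-Z')\ge-\frac{Z-Z'}{2ZZ'},$$
so that $Z\ge Z'$ on $[t_1,\zeta[$. But $Z'$ belongs to a countable family of classical two-dimensional Bessel processes, none of which hits $0$ a.s. This contradiction completes the proof.
\end{proof}

\begin{remark}
For $x\in C$, the coefficients $\mu_j$ in Theorem \ref{thm-fdd} are obtained from (\ref{series}) by taking expectations term by term. Indeed, let $f_l$ be the coefficient of $\epsilon^l$ in $f(Y^\epsilon_{t_1},\ldots,Y^\epsilon_{t_n})$, and $T:=t_n$. By (\ref{gron}) and Cauchy's estimates, $|f_l|\le D(\|B\|_T/r_1)^l$ with deterministic $D,r_1>0$, and the Taylor series represents the function for $\epsilon\|B\|_T\le r_1/2$. The complementary event has a probability smaller than any power of $\epsilon$, and $f(Y^\epsilon_{t_1},\ldots,Y^\epsilon_{t_n})$ is bounded in $L^2$ for $\epsilon\to0$. Hence $\mu_j=\EE f_{2j}$. By (\ref{leroy}), the perturbation series around the Gaussian process of \cite{VW} thus yields $\mu(k)$ exactly for all $k>0$, including the range $k<1/2$ in which the process hits the walls.
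\end{remark}

\end{document}
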